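# On the optimal rates for the zonoid depth, its ranks and its quality index

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the distributions on the unit ball of $\mathbb R^d$ whose density is bounded by a large enough constant. The minimax rate of uniform estimation is $n^{-1/2}$ for the zonoid depth, but only $n^{-1/\max\{4,d+1\}}$ for the ranks it induces. For $d\ge2$, the minimax rate for the associated quality index is $n^{-2/(d+3)}$. For bounded densities with unbounded support, we find the minimax rate of the depth under every integrable tail bound. The empirical estimators attain all these rates.

*Keywords:* Depth ranks, Minimax lower bound, Quality index, Zonoid depth

*AMS subject classifications:* 62H12, 62C20, 62G20, 60D05

## 1. Introduction

A depth function orders the points of $\mathbb R^d$ from the center of a distribution outwards. For the *zonoid depth* of Koshevoy and Mosler [7], the value $\mathrm{ZD}(x;P)$ is the largest amount of mass of $P$ that can be balanced at $x$. Many statistical procedures use a depth only through its ordering, by means of the *rank* and the *quality index* of Liu and Singh [10],
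$$R(x;P)=P\{y:\mathrm{ZD}(y;P)\le \mathrm{ZD}(x;P)\},\qquad Q(P,P')=\int R(x;P)\,\mathrm dP'(x).$$
The first is the quantity plotted in the control charts of [9], and the second compares two distributions.

Cascos and López-Díaz had these two applications in view when they proved, in Corollary 3.1 [2], that the empirical zonoid depth is strongly uniformly consistent. They assume a finite first moment and no mass on the hyperplanes that support the convex hull of the support. Another proof for distributions with a density is given in Example 4.3 [4]. Neither provides a rate.

For a general depth, the null distribution of the sample quality index is studied in Theorem 1 [14] and, with corrections, in Theorem 2.3 [5]. Both works assume that the empirical depth converges uniformly at rate $n^{-1/2}$, as the halfspace depth does, see Example 2 [14]. They also assume that the depth of a random point has a Lipschitz or Hölder distribution function. We know of no published minimax rates for the zonoid depth in the supremum norm, for its ranks or for its quality index.

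In this note we determine how far the consistency result of [2] and its two applications can be strengthened. For densities bounded by a large enough constant and samples of size $n$, the optimal rates are as follows.

| Quantity | Support or tails | Optimal rate |
|---|---|---|
| depth, uniformly | unit ball | $n^{-1/2}$ |
| depth, uniformly | tails at most $t^{-q}$, $q>1$ | $n^{-(q-1)/(2q+d-1)}$ |
| ranks, uniformly | unit ball | $n^{-1/4}$ if $d\le3$, and $n^{-1/(d+1)}$ if $d\ge3$ |
| quality index, $d\ge2$ | unit ball | $n^{-2/(d+3)}$ |

The lower bounds hold for all estimators, and the empirical ones match them without logarithmic factors. The first two rows are instances of one formula, valid for every integrable tail bound. The last two show that a root-$n$ consistent depth can induce an ordering that suffers from the curse of dimensionality. Already in the plane, every estimator of the quality index fails to be root-$n$ consistent at some fixed pair of distinct, bounded, compactly supported densities.

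Section 2 collects notation and standard facts, and Section 3 contains the results and their proofs.

## 2. Preliminaries

Let $B$ be the closed unit ball of $\mathbb R^d$, $S^{d-1}$ the unit sphere and $e_1$ the first coordinate vector. We write $h_K$ for the support function of $K$ and $d_H$ for the Hausdorff distance. The positive constants $c,C$ may change from line to line. They depend only on $d$ and on the density bound $M$ introduced below.

A cap of $B$ of height $s\le1$ has volume of order $s^{(d+1)/2}$. If $K\subset B$ is compact and convex, then
$$\mathrm{vol}\{x\in B:\mathrm{dist}(x,\partial K)\le s\}\le Cs .\tag{1}$$

The *zonoid depth* with respect to a finite measure $\mu$ with finite first moment is
$$\mathrm{ZD}(x;\mu)=\max\Big\{\nu(\mathbb R^d):\ 0\le\nu\le\mu,\ \int(y-x)\,\mathrm d\nu(y)=0\Big\}.$$
It is affine invariant, and it is increasing and positively homogeneous in $\mu$. For $u\in S^{d-1}$ and $t\in\mathbb R$, put
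$$H(u,t)=\{y:\langle u,y\rangle>t\},\qquad \pi_\mu(u,t)=\int(\langle u,y\rangle-t)_+\,\mathrm d\mu(y).$$
The depth of $x$ is the largest $\alpha$ such that $\alpha(1,x)$ belongs to the lift zonoid, see Lemma 3.1 [2]. The support function of the lift zonoid at $(-t,u)$ is $\pi_\mu(u,t)$, see [8]. Therefore
$$\mathrm{ZD}(x;\mu)=\inf\Big\{\frac{\pi_\mu(u,t)}{\langle u,x\rangle-t}:\ u\in S^{d-1},\ t<\langle u,x\rangle\Big\}.\tag{2}$$
For fixed $u$, this is the formula for the buffered probability of exceedance [11]. We will also use the following facts.

- **(Z1)** The barycenter of the restriction of $\mu$ to a halfspace $H(u,t)$ of positive mass has depth $\mu(H(u,t))$. The definition gives one inequality and (2) the other.

- **(Z2)** For a probability $P$ and $0<\alpha\le1$, the region $\mathrm{ZD}^\alpha(P)=\{x:\mathrm{ZD}(x;P)\ge\alpha\}$ is compact and convex, and
$$h_{\mathrm{ZD}^\alpha(P)}(u)=\inf_t\{t+\pi_P(u,t)/\alpha\}.$$
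This function is continuous in $(\alpha,u)$, and the infimum is attained at any $(1-\alpha)$-quantile of $\langle u,\cdot\rangle$, see [7, 12]. If $P(B)=1$, there is thus a minimizer with $\pi_P(u,t)\le2\alpha$.

- **(Z3)** If $\mu$ has a density and $0<\alpha=\mathrm{ZD}(x;\mu)<\mu(\mathbb R^d)$, there is a pair $(u,t)$ with
$$\mu(H(u,t))=\alpha,\qquad \pi_\mu(u,t)=\alpha w,\qquad w=\langle u,x\rangle-t>0 .$$
To see this, normalize $\mu$, separate $x$ from the regions of level $\beta\downarrow\alpha$ and apply (Z2). We call $(u,t)$ an *optimal pair* of $x$, and $w$ its *width*. If $\mu$ is concentrated on $B$, then $w\le2$.

A *tail bound* is a nonincreasing function $\rho:(0,\infty)\to[1,\infty)$ that is integrable on $(0,1)$. Let $\mathcal P_\rho$ be the class of distributions with density at most $M$ such that
$$P\{y:\|y\|>\rho(s)\}\le s\quad\text{for all }s>0 .$$
For $\rho\equiv1$ we obtain the class $\mathcal P$ of distributions on $B$ with density at most $M$. Throughout, $M\ge M_0(d)$, where $M_0(d)$ is large enough for our examples to belong to these classes. Define
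$$r(m)=\inf\{s>0: s^2\ge m\,\rho(s)^{d-1}\},\qquad I_n=\int_0^{1/n}\rho(s)\,\mathrm ds,\qquad r_n=r(I_n).$$
The function $r$ is nondecreasing, tends to $0$ at $0$, and satisfies $r(\lambda m)\le\sqrt\lambda\,r(m)$ for $\lambda\ge1$. For $\rho\equiv1$ we have $r_n=n^{-1/2}$.

The empirical distribution of $n$ independent observations from $P$ is $\hat P_n$, and $Pf=\int f\,\mathrm dP$. Our lower bounds use Le Cam's two-point method, see Chapter 2 [13], in this form.

- **(L)** Suppose that the total variation distance between $P_0$ and $P_1$ is at most $1/(2n)$, or that $\chi^2(P_1,P_0)\le1/n$. Then their $n$-fold products are at total variation distance at most $2/3$. Consequently, if a real parameter differs by at least $2s$ at $P_0$ and $P_1$, any estimator errs by at least $s$ with probability at least $1/6$ under one of them.

## 3. Main results

We compare lift zonoids through the square roots of their support functions, using the distance
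$$\Delta(P,P')=\sup_{u,t}\Big|\sqrt{\pi_P(u,t)}-\sqrt{\pi_{P'}(u,t)}\Big| .$$

**Lemma 3.1.** *If $P\in\mathcal P_\rho$, then $\mathrm E\,\Delta(P,\hat P_n)^2\le CI_n$.*

*Proof.* First let $P$ be any distribution on $B$. It suffices to consider $|t|\le1$. Indeed, both functions $\pi$ vanish for $t\ge1$, and lowering $t$ below $-1$ adds the same constant to both.

We use chaining. The functions $\ell=\langle u,\cdot\rangle-t$ have a $2^{-k}$-net of size at most $C2^{kd}$ in the supremum norm on $B$. For $k\ge0$, let $\ell_k$ be a nearest net element to $\ell$, minus $3\cdot2^{-k}$. On $B$,
$$\ell-4\cdot2^{-k}\le\ell_k\le\ell-2\cdot2^{-k},$$
so $\ell_0\le0$ and $\ell_k\uparrow\ell$. Hence $\ell_+=\sum_{k\ge1}f_k$, where $f_k=(\ell_k)_+-(\ell_{k-1})_+$ takes values in $[0,6\cdot2^{-k}]$ and belongs to a set $\mathcal F_k$ of at most $C4^{kd}$ such functions. The triangle inequality for square summable sequences gives
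$$\Delta(P,\hat P_n)^2\le\sum_{k\ge1}\max_{f\in\mathcal F_k}\Big(\sqrt{\hat P_nf}-\sqrt{Pf}\Big)^2 .$$
The Kullback–Leibler divergence between Bernoulli laws with means $a$ and $a'$ is at least $(\sqrt a-\sqrt{a'})^2$. So for $0\le f\le b$, the Chernoff bound in Theorem 1 [6] yields
$$\Pr\Big\{\Big(\sqrt{\hat P_nf}-\sqrt{Pf}\Big)^2>s\Big\}\le2e^{-ns/b}.$$
By a union bound, the $k$-th maximum has expectation at most $Ck2^{-k}/n$, and the sum has expectation at most $C/n$. By scaling, the bound is $Cb/n$ for distributions on $bB$.

Now let $P\in\mathcal P_\rho$, and project $P$ and the sample onto $bB$ with $b=\rho(1/n)$. Then $b/n\le I_n$, and an observation $X$ moves on average by
$$\mathrm E(\|X\|-b)_+\le\int_0^1(\rho(s)-b)_+\,\mathrm ds\le I_n .$$
Since $\Delta(P,P')^2\le\sup|\pi_P-\pi_{P'}|$, the squared distance $\Delta^2$ from a distribution to its projection is at most the mean displacement. The triangle inequality for $\Delta$ completes the proof. □

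For a given $P$, write $g(x)=\min_u\pi_P(u,\langle u,x\rangle)$. Every numerator in (2) is at least $g(x)$. Thus, whenever $g(x)>0$,
$$\Big|\sqrt{\mathrm{ZD}(x;P')}-\sqrt{\mathrm{ZD}(x;P)}\Big|\le\sqrt{\mathrm{ZD}(x;P)}\ \frac{\Delta(P,P')}{\sqrt{g(x)}} .\tag{3}$$

**Lemma 3.2.** *If $P\in\mathcal P_\rho$ and $P'$ has finite first moment, then*
$$\sup_x|\mathrm{ZD}(x;P')-\mathrm{ZD}(x;P)|\le C\,r\big(\Delta(P,P')^2\big).$$

*Proof.* Assume $\Delta=\Delta(P,P')>0$ and write $r=r(\Delta^2)$. For some $L=L(d,M)\ge1$ and all $s>0$, a slab of thickness $w$ has $P$-mass at most $s+L\rho(s)^{d-1}w$.

Let $\alpha=\mathrm{ZD}(x;P)>0$. From (2) and the inequality $(z+w)_+\le2z_++w\mathbf 1\{|z|\le w\}$ we get, for all $u$ and all $w>0$,
$$\alpha w\le\pi_P(u,\langle u,x\rangle-w)\le2\pi_P(u,\langle u,x\rangle)+w\big(\alpha/4+2L\rho(\alpha/4)^{d-1}w\big).$$
The choice $w=\alpha/(8L\rho(\alpha/4)^{d-1})$ gives $g(x)\ge\alpha^2/(32L\rho(\alpha/4)^{d-1})$.

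Put $\beta=\sqrt{32L}\,r$, which we may assume to be less than $1$. If $\alpha\ge\beta$, then $\alpha/4>r$, so $\Delta^2\rho(\alpha/4)^{d-1}\le r^2$. It follows that
$$\Delta/\sqrt{g(x)}\le\beta/\alpha\le1 ,\tag{4}$$
and (3) gives $|\mathrm{ZD}(x;P')-\alpha|\le3\beta$.

Suppose instead that $\mathrm{ZD}(x;P)<\beta$. By (Z2), there is a halfspace $H(u,t)$ of $P$-mass $\beta$ whose barycenter $z$ satisfies $\langle u,z\rangle<\langle u,x\rangle$. By (Z1) and (4), $\pi_P(u,t)\ge g(z)\ge\Delta^2$. Hence $\pi_{P'}(u,t)\le4\pi_P(u,t)=4\beta(\langle u,z\rangle-t)$, and (2) gives $\mathrm{ZD}(x;P')\le4\beta$. □

**Theorem 3.1.** *Let $d\ge1$ and let $\rho$ be a tail bound.*

1. *For all $P\in\mathcal P_\rho$ and all $n$, we have $\mathrm E\sup_x|\mathrm{ZD}(x;\hat P_n)-\mathrm{ZD}(x;P)|\le Cr_n$.*
2. *For all large $n$ and every estimator $T$, there is $P\in\mathcal P_\rho$ such that $|T-\mathrm{ZD}(0;P)|\ge cr_n$ with probability at least $1/6$.*

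*Proof.* Statement 1 follows from the two lemmas and $r(\Delta^2)\le(1+\Delta/\sqrt{I_n})\,r_n$.

For statement 2, assume $r_n\le1$ and put $a=r_n/4$, $b=\rho(r_n/2)$, $w=ab^{1-d}$ and $p=1/(2n)$. Consider three distributions:

- $U$ is uniform on $\{y\in B:y_1\le0\}$;
- $V$ is uniform on the cylinder $\{-w\le y_1\le0,\ \|(y_2,\dots,y_d)\|\le b/2\}$;
- $W$ is the law of $(\rho(\xi/n)e_1+\zeta)/2$, with $\xi$ and $\zeta$ independent and uniform on $(0,1)$ and $B$.

Define
$$P_0=(1-a)U+aV,\qquad P_1=(1-p)P_0+pW .$$
Their densities are bounded in terms of $d$ alone. The set $\{\|y\|>\rho(s)\}$ has $pW$-mass at most $p\Pr(\xi<ns)\le s/2$. Its $aV$-mass is zero if $s\le r_n/2$, and at most $a<s/2$ otherwise. So $P_0,P_1\in\mathcal P_\rho$.

Since $P_0\{y_1<0\}=1$, we have $\mathrm{ZD}(0;P_0)=0$. The first moment of $pW$ is $(I_n/4)e_1$, and that of $aV$ is $-(aw/2)e_1$. The definition of $r_n$ gives $(r_n/2)^2<I_nb^{d-1}$, that is, $aw/2<I_n/8$. A fraction of $pW$ therefore balances $(1-p)aV$ at the origin, and
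$$\mathrm{ZD}(0;P_1)\ge r_n/8 .\tag{5}$$
Now apply (L). □

**Example 3.1.** For $\rho(s)=\max\{1,s^{-1/q}\}$ with $q>1$, the order of $r_n$ is $n^{-(q-1)/(2q+d-1)}$. For Gaussian tails, with $\rho(s)=\sqrt{\log(1/s)}$ near $0$, it is $(\log n)^{d/4}n^{-1/2}$. In general $nr_n^2\ge\rho(1/n)$, so the rate $n^{-1/2}$ is attainable over $\mathcal P_\rho$ if and only if $\rho$ is bounded.

**Remark 3.1.** Since $\Delta^2$ is at most the $1$-Wasserstein distance, Lemma 3.2 is a quantitative form of Theorem 3.1 [2] for $P\in\mathcal P_\rho$. Weak convergence in that theorem must be accompanied by uniform integrability. For $P$ uniform on $B$, the point $e_1$ has depth $0$, yet it has depth $1$ with respect to $(1-1/n)P+\delta_{ne_1}/n$. The result of [2] on empirical distributions is not affected.

To pass from depths to ranks, we need to bound the mass between two depth contours. Points of small width will be controlled by volume, and the others by a covering with halfspaces. The covering adapts Dudley's approximation of convex bodies [3].

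**Lemma 3.3.** *Let $P\in\mathcal P$, $0<\alpha<1$, $\eta>0$ and $0<\tau\le2$. Let $A$ be the set of points whose depth is less than $1$ and lies in $[\alpha,(1+\eta)\alpha]$. Let $A_\tau$ consist of the points of $A$ that have an optimal pair of width at most $\tau$. Then:*

1. *$A_\tau$ is contained in a set of volume at most $C\eta\tau$;*
2. *if $\eta\le1/8$, then $A\setminus A_\tau$ is covered by at most $C\tau^{-(d-1)/2}$ halfspaces, each of $P$-mass at most $2\alpha$.*

*Proof.* Let $K=\mathrm{ZD}^\alpha(P)$, and let $x\in A$ have an optimal pair $(u,t)$ of width $w$. For $y\in K$, (2) gives $\alpha(\langle u,y\rangle-t)\le\pi_P(u,t)\le(1+\eta)\alpha w$. That is,
$$\langle u,y-x\rangle\le\eta w\quad\text{for all }y\in K .\tag{6}$$
So $x$ is within distance $\eta w$ of $\partial K$, and statement 1 follows from (1).

For statement 2, choose an optimal pair for each $x\in A\setminus A_\tau$. By (6), $x+\lambda u\in\partial(K+B)$ for some $\lambda\in[1,1+\eta w]$. This boundary is the image of the sphere of radius $2$ under the nearest point map, which is $1$-Lipschitz. It can thus be split into at most $C\tau^{-(d-1)/2}$ cells of diameter at most $\sqrt\tau$. Group the points $x$ by the cell containing $x+\lambda u$.

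In each group, select a point $x$ whose width $w$ is at least half the supremum of the widths in the group. Let $x'$ be another point of the group, with direction $u'$ and width $w'\le2w$. Since $\tau<w\le2$,
$$\|(x-x')+(u-u')\|\le\sqrt\tau+3\eta w<\sqrt{3w}.$$
The inequality $4\langle a,b\rangle\le\|a+b\|^2$ and (6), applied at $x'$, give
$$\langle u,x-x'\rangle=\langle u-u',x-x'\rangle+\langle u',x-x'\rangle<\tfrac34w+\eta w'\le w .$$
Hence the whole group lies in $H(u,t)$, whose mass is $\mathrm{ZD}(x;P)\le2\alpha$. □

The first bound of the next lemma is an analogue of the estimate of Bárány and Larman [1] for the wet part of a convex body.

**Lemma 3.4.** *Let $X$ have distribution $P\in\mathcal P$, and let $\theta=\min\{1/2,\,2/(d+1)\}$. For all $\alpha\ge0$ and $\varepsilon>0$,*
$$\Pr\{\mathrm{ZD}(X;P)\le\alpha\}\le C\alpha^{2/(d+1)},\qquad \Pr\{\alpha\le\mathrm{ZD}(X;P)\le\alpha+\varepsilon\}\le C\varepsilon^\theta .$$

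*Proof.* Only the mean has depth $1$. Almost surely $X$ is interior to the convex hull of the support, and then $g(X)>0$. The quotient in (2) is at least $g(X)/4$ when its denominator is at most $4$, and at least $1/2$ otherwise. So $0<\mathrm{ZD}(X;P)<1$ almost surely.

For $\eta\le1/8$, Lemma 3.3 gives
$$P(A)\le C\big(\eta\tau+\alpha\tau^{-(d-1)/2}\big).\tag{7}$$
With $\eta=1/8$ and $\tau=\alpha^{2/(d+1)}$, this is at most $C\alpha^{2/(d+1)}$. Summing over the levels $(8/9)^k\alpha$ proves the first bound.

The second bound follows from the first if $\alpha\le8\varepsilon$. Otherwise put $\eta=\varepsilon/\alpha$. If $\alpha\ge\sqrt\varepsilon$, statement 1 of Lemma 3.3 with $\tau=2$ gives $P(A)\le C\sqrt\varepsilon$. If $8\varepsilon<\alpha<\sqrt\varepsilon$, take $\tau=(\alpha^2/\varepsilon)^{2/(d+1)}$ in (7) to obtain
$$P(A)\le C\varepsilon^{(d-1)/(d+1)}\alpha^{(3-d)/(d+1)} .$$
The right-hand side is monotone in $\alpha$. It equals $C\varepsilon^{2/(d+1)}$ at $\alpha=\varepsilon$ and $C\sqrt\varepsilon$ at $\alpha=\sqrt\varepsilon$. □

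Both lower bounds for the ranks rest on the same mechanism. A perturbation too small to detect raises the depth near a flat side of the distribution. The points there then overtake a much larger mass on a round side.

**Theorem 3.2.** *Let $d\ge1$ and $s_n=n^{-1/\max\{4,d+1\}}$.*

1. *For all $P\in\mathcal P$ and all $n$, we have $\mathrm E\sup_x|R(x;\hat P_n)-R(x;P)|\le Cs_n$.*
2. *For all large $n$ and every estimator $T(\cdot)$ of the rank function, there are $P\in\mathcal P$ and $x$ such that $|T(x)-R(x;P)|\ge cs_n$ with probability at least $1/6$.*

*Proof.* Let $F$ be the distribution function of $\mathrm{ZD}(X;P)$, and $F_n$ the empirical distribution function of the values $\mathrm{ZD}(X_i;P)$. Let $\varepsilon$ be the uniform error of the empirical depth. Then $R(x;P)=F(\mathrm{ZD}(x;P))$, while $R(x;\hat P_n)$ lies between the two values $F_n(\mathrm{ZD}(x;P)\pm2\varepsilon)$. By Lemma 3.4, the rank error is at most $\sup|F_n-F|+C\varepsilon^\theta$. Statement 1 follows from the Dvoretzky–Kiefer–Wolfowitz inequality, Theorem 3.1 and Jensen's inequality.

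For statement 2 we prove both lower bounds, $n^{-1/(d+1)}$ and $n^{-1/4}$, in every dimension. Let $\Sigma=\{u\in S^{d-1}:\|u+e_1\|\le1/10\}$.

*The bound $n^{-1/(d+1)}$.* Take $P_0$ and $P_1$ from the proof of Theorem 3.1 with $\rho\equiv1$. By Lemma 3.4, $R(0;P_0)=0$. Let $y=su$ with $u\in\Sigma$ and $1-\sigma\le s\le1$. The pair $(u,1-2\sigma)$ in (2) gives $\mathrm{ZD}(y;P_1)\le C\sigma^{(d+1)/2}$. If $\sigma$ is a small multiple of $n^{-1/(d+1)}$, this is at most $\mathrm{ZD}(0;P_1)$ by (5). These points have $P_1$-mass at least $c\sigma$. So $R(0;P_1)\ge c\sigma$, and (L) applies.

*The bound $n^{-1/4}$.* By affine invariance we may work in $4B$ and rescale afterwards. Put $\alpha=n^{-1/4}$. Let $U$, $V$ and $S$ be uniform on the intersections of $\{y_1\le0\}$ with $B$, with $4B$ and with $\{2\le\|y\|\le2+\alpha\}$, respectively. Let $W$ be uniform on $2e_1+B$. Define
$$P_0=(1-2\alpha-\alpha^2)U+\alpha V+\alpha S+\alpha^2W,\qquad P_1=(1-\alpha^3)P_0+\alpha^3W .$$
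The densities are bounded in terms of $d$. Moreover $P_1\le(1+\alpha)P_0$ and
$$\chi^2(P_1,P_0)=\alpha^6\chi^2(W,P_0)\le\alpha^4=1/n .$$

We first show that the depth is almost constant on
$$G=\{su:u\in\Sigma,\ 2\le s\le2+\alpha\},$$
a set of $P_0$-mass at least $c\alpha$. For $u\in\Sigma$ and $1/2\le t\le3$, the set $H(u,t)\cap4B$ lies in $\{y_1<0\}$, where $P_0$ coincides with a rotation invariant measure. So the mass of $H(u,t)$ does not depend on $u$, and its barycenter is $b(t)u$ for a continuous function $b$. For large $n$ we have $b(1/2)<2$ and $b(3)>3$.

Given $s\in[2,2+\alpha]$, choose $t$ with $b(t)=s$. By (Z1),
$$\mathrm{ZD}(su;P_0)=P_0(H(u,t))=:\psi(s),\qquad \mathrm{ZD}(su;P_1)=(1-\alpha^3)\psi(s).\tag{8}$$
We have $\psi(s)\ge P_0(H(u,3))\ge c_1\alpha$, and $\psi(s)\le\pi_{P_0}(u,1)\le6\alpha$ by (2). Hence
$$s-t=\pi_{P_0}(u,t)/\psi(s)\ge\pi_{P_0}(u,3)/(6\alpha)\ge c .$$
For any other $s'\in[2,2+\alpha]$, (2) now gives $\psi(s')\le\psi(s)(s-t)/(s'-t)\le(1+C\alpha)\psi(s)$. The $P_0$-depths on $G$ therefore lie in a subinterval of $[c_1\alpha,6\alpha]$ of length at most $C\alpha^2$.

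Next we show that there is $c_2>0$ such that each $a\in[c_1\alpha/2,6\alpha]$ admits a point $x$ with
$$\mathrm{ZD}(x;P_0)=a,\qquad\mathrm{ZD}(x;P_1)\ge a+c_2\alpha^2 .\tag{9}$$
Under $P_0$, the first coordinate has density at least $c$ on $[-1/2,0]$, and $P_0\{y_1>0\}=\alpha^2<a$. So $P_0(H(e_1,t))=a$ for some $t\in[-C\alpha,0)$. The barycenter $x$ of this halfspace has $P_0$-depth $a$. It lies on the first axis, with $t<x_1\le2\alpha^2/a\le C\alpha$.

The slab $\{t-\alpha<y_1\le t\}$ has $P_0$-mass at least $c\alpha$. Its barycenter lies on the first axis, to the left of $x$ and within distance $C_0\alpha$. Take the multiple of $P_0$ on this slab that has mass $\alpha^2/C_0$. Its moment about $x$ has size at most $\alpha^3$, so a fraction of $\alpha^3W$ balances it at $x$. Add both measures to the restriction of $(1-\alpha^3)P_0$ to $H(e_1,t)$. For large $n$ the sum is dominated by $P_1$. It has barycenter $x$ and mass at least $(1-\alpha^3)a+\alpha^2/C_0$, which proves (9).

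By the pigeonhole principle, $a$ can be chosen so that
$$G'=\{y\in G:a<\mathrm{ZD}(y;P_0)\le a+c_2\alpha^2\}$$
has $P_0$-mass at least $c\alpha$. Take $x$ as in (9), and let $E_i=\{y:\mathrm{ZD}(y;P_i)\le\mathrm{ZD}(x;P_i)\}$. By (8) and (9), $G'\subset E_1\setminus E_0$.

It remains to bound the mass that moves the other way. Let $y\in E_0\setminus E_1$. Since $P_1\le(1+\alpha)P_0$, its $P_0$-depth lies in $[a/(1+\alpha),a]$. Let $(u,t)$ be an optimal pair of $y$ for $P_0$, of width $w$. Then $t\ge-4$ and $\pi_W(u,t)\le7$, so
$$a+c_2\alpha^2<\mathrm{ZD}(y;P_1)\le a+7\alpha^3/w .$$
Thus $w\le C\alpha$, and statement 1 of Lemma 3.3 gives $P_0(E_0\setminus E_1)\le C\alpha^2$. Altogether,
$$R(x;P_1)-R(x;P_0)=P_1(E_1)-P_0(E_0)\ge c\alpha-C\alpha^2-\alpha^3,$$
and (L) applies. □

**Remark 3.2.** The exponent $\theta$ in Lemma 3.4 cannot be increased in any dimension. A larger one would improve statement 1 of Theorem 3.2 and contradict statement 2.

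Our last result concerns the quality index. It is estimated from independent samples of size $n$ drawn from $P$ and $P'$.

**Theorem 3.3.** *Let $d\ge2$ and $q_n=n^{-2/(d+3)}$.*

1. *For all $P,P'\in\mathcal P$ and all $n$, we have $\mathrm E|Q(\hat P_n,\hat P'_n)-Q(P,P')|\le Cq_n$.*
2. *For all large $n$ and every estimator $T$, there are $P,P'\in\mathcal P$ such that $|T-Q(P,P')|\ge cq_n$ with probability at least $1/6$.*
3. *For every sequence of estimators $T_n$ and every positive sequence $\varepsilon_n\to0$, there are fixed distinct $P,P'\in\mathcal P$ such that $\Pr\{|T_n-Q(P,P')|\ge\varepsilon_nq_n\}\ge1/6$ for infinitely many $n$.*

*Proof.* *Upper bound.* Write $\Delta=\Delta(P,\hat P_n)$ and $\varphi(x)=P'\{y:\mathrm{ZD}(y;P)\ge\mathrm{ZD}(x;P)\}$. Define $\varphi_n$ likewise with $\hat P_n$ in place of $P$. Then $Q(P,P')=P\varphi$, and $\hat P_n\varphi_n$ is the conditional expectation of $Q(\hat P_n,\hat P'_n)$ given the first sample. Bounding two variances, we get
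$$\mathrm E|Q(\hat P_n,\hat P'_n)-Q(P,P')|\le n^{-1/2}+\mathrm E\,\hat P_n|\varphi_n-\varphi| .\tag{10}$$

We claim that, whenever $0<a=\mathrm{ZD}(x;P)<1$,
$$|\varphi_n(x)-\varphi(x)|\le C\min\{1,\Delta/\sqrt{g(x)}\}.\tag{11}$$
We may assume $\eta=\Delta/\sqrt{g(x)}\le1/2$. By (3), the value $b=\mathrm{ZD}(x;\hat P_n)$ satisfies $b\ge a/4$ and $|b-a|\le3\eta a$. By (Z3), $g(x)\le2a$, so $\Delta\le\eta\sqrt{2a}$. In (Z2), insert the minimizer for one region into the formula for the other. This yields
$$d_H\big(\mathrm{ZD}^a(P),\mathrm{ZD}^a(\hat P_n)\big)\le\frac{2\Delta\sqrt{2a}+\Delta^2}{a}\le5\eta,$$
$$d_H\big(\mathrm{ZD}^a(\hat P_n),\mathrm{ZD}^b(\hat P_n)\big)\le\frac{2|a-b|}{\min\{a,b\}}\le24\eta .$$
By (1), the symmetric difference of $\mathrm{ZD}^a(P)$ and $\mathrm{ZD}^b(\hat P_n)$ has $P'$-mass at most $C\eta$. This proves (11).

Suppose $g(x)\le m$ and let $\sigma>0$. By (2), $\mathrm{ZD}(x+\sigma u;P)\le m/\sigma$ for some unit vector $u$. So either $x$ has depth less than $2m/\sigma$, or it is within distance $\sigma$ of $\partial\mathrm{ZD}^{2m/\sigma}(P)$. Lemma 3.4 and (1), with $\sigma=m^{2/(d+3)}$, give
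$$P\{g\le m\}\le C(m/\sigma)^{2/(d+1)}+C\sigma\le Cm^{2/(d+3)} .$$
For $f=\min\{1,(ng)^{-1/2}\}$ it follows, since $d\ge2$, that
$$Pf\le Cq_n\int_0^1s^{-4/(d+3)}\,\mathrm ds\le Cq_n ,$$
and hence $\mathrm E(\hat P_nf)^2\le(Pf)^2+1/n\le Cq_n^2$. By (11), almost surely $\hat P_n|\varphi_n-\varphi|\le C(1+\sqrt n\Delta)\hat P_nf$. Statement 1 now follows from (10), the Cauchy–Schwarz inequality and Lemma 3.1.

*Lower bounds.* We work in $2B$ and rescale afterwards. Fix unit vectors $v_1,v_2,\dots$ such that $\kappa_j=\inf_{i\ne j}\|v_i-v_j\|>0$ for all $j$, and put $\delta_j=\kappa_j^2/48$. Let $B_j$ and $B'_j$ be the balls with center $(1+2\delta_j)v_j$ and radii $\delta_j$ and $\delta_j/2$.

Let $i\neq j$ and $s=\|v_i-v_j\|$. The midpoint of a point of $B_i$ and a point of $B_j$ has norm at most
$$1-s^2/8+3(\delta_i+\delta_j)/2\le1-\kappa_j^2/16 .$$
So the balls $B_j$ are disjoint, and there are $\gamma_j\in(0,\mathrm{vol}(B))$ with the following property.

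**(S)** A halfspace $H$ that meets $B_j$ and has $\mathrm{vol}(H\cap B)<\gamma_j$ meets no other $B_i$.

Let $W_j$ be uniform on $B_j$. For masses $0\le m_j\le\min\{\mathrm{vol}(B_j),\gamma_j/3\}$, put
$$\mu=\mathrm{vol}|_B+\sum_jm_jW_j,\qquad P=\mu/\mu(\mathbb R^d).$$
Let $P'$ be uniform on $\bigcup_kB'_{2k}$. Both densities are bounded in terms of $d$, and $\mu$ and $P$ induce the same ordering.

For $y\in B'_j$ we have
$$2^{-d}m_j\le\mathrm{ZD}(y;\mu)\le2m_j .\tag{12}$$
The lower bound comes from the ball of radius $\delta_j/2$ about $y$. The upper bound comes from (S) and the pair $(v_j,1)$ in (2). If $m_j>0$, the halfspace of an optimal pair of $y$ has mass less than $\gamma_j$, so it meets no other $B_i$. By (2), no change of the other masses can increase $\mathrm{ZD}(y;\mu)$. This applies to every choice of those masses, so the depth on $B'_j$ depends on $m_j$ only.

Fix $k$, and put $j=2k-1$ and $p=\mathrm{vol}(B)/(2n)$. Switching $m_j$ from $0$ to $p$ changes $P$ by at most $1/(2n)$ in total variation. We claim that, for large $n$, the mass $m_{2k}$ can be chosen so that this switch lowers $Q(P,P')$ by at least $c_kq_n$. Here $c_k>0$ is independent of $n$, and none of these choices depends on the remaining masses.

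Let $\sigma$ be a small multiple of $q_n$, with a factor depending on $k$, and let
$$G=\{su:\ 1-\sigma\le s\le1,\ u\in S^{d-1},\ \|u-v_j\|\le\delta_j/4\}.$$
For $x=su\in G$, the ball $D$ of radius $\delta_j/2$ about $(1+2\delta_j)u$ lies in $B_j$. For large $n$, (S) shows that $H(u,1-2\sigma)$ meets no other $B_i$. Before the switch, (2) therefore gives $\mathrm{ZD}(x;\mu)\le C_1\sigma^{(d+1)/2}$. Set
$$m_{2k}=2^dC_1\sigma^{(d+1)/2}.$$
By (12), $x$ is then no deeper than any point of $B'_{2k}$.

Now fix $\Lambda=\Lambda(d)\ge2$ so large that, for small $\sigma$, the slice
$$\{z\in B:1-\Lambda\sigma<\langle u,z\rangle<1-\sigma\}$$
has volume greater than $2m_{2k}$. Its moment about $x$ has direction $-u$ and size at most $C(\Lambda\sigma)^{(d+3)/2}$. After the switch, the moment of $\mu|_D$ about $x$ has direction $u$ and size at least $2^{1-d}\delta_jp$. If the factor in $\sigma$ is small enough, a fraction of $\mu|_D$ balances the slice at $x$. Then $\mathrm{ZD}(x;\mu)>2m_{2k}$, so $x$ is deeper than every point of $B'_{2k}$.

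The switch lowers no $\mu$-depth, and it changes none on $\bigcup_iB'_{2i}$. Among the pairs $(x,y)$ with $y$ in this union, the set $\{\mathrm{ZD}(x;\mu)\le\mathrm{ZD}(y;\mu)\}$ thus gains nothing and loses $G\times B'_{2k}$. The quality index falls by at least
$$\frac{\mathrm{vol}(G)}{\mathrm{vol}(2B)}\,P'(B'_{2k})-\frac1{2n}\ge c_kq_n ,$$
which proves the claim. The law of the second sample is unchanged, so the case $k=1$ and (L) give statement 2.

For statement 3, choose $n_1<n_2<\cdots$ such that the claim holds for $k$ at $n=n_k$ and $\varepsilon_{n_k}\le c_k/2$. Fix each $m_{2k}$ accordingly, and decide each switch by an independent fair coin. Let $\Omega_k$ be the Borel set of coin sequences for which
$$\Pr\{|T_{n_k}-Q(P,P')|\ge\varepsilon_{n_k}q_{n_k}\}\ge1/6 .$$
By (L), $\Omega_k$ contains at least one of any two sequences that differ only in the $k$-th coin. So each $\Omega_k$ has probability at least $1/2$, and some sequence belongs to infinitely many of them. □

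Taking $\varepsilon_n=1/\log(n+1)$ in statement 3 gives the following.

**Corollary 3.1.** *Let $d\ge2$. For every sequence of estimators $T_n$, the sample quality index included, there are distinct distributions $P,P'$ with bounded densities on the unit ball such that $\sqrt n\,(T_n-Q(P,P'))$ is not bounded in probability. For the same $P$, the empirical zonoid depth converges uniformly at rate $n^{-1/2}$.*
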